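# Short proofs for bottleneck cover inequalities and their liftings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atamtürk and Muñoz introduced bottleneck cover inequalities for the capacitated lot-sizing polytope and lifted them simultaneously with pairs of variables. We give a short, self-contained proof of their lifting theorem. The lifted inequalities are valid when the excesses of the cover are nonnegative. They define facets when the starting inequality defines a facet of the restricted polytope and the lifted variables follow the cover and have small enough capacities. Validity is proved by counting closed periods, without analyzing the lifting problem or using superadditivity. We also obtain short proofs of the other two theorems of Atamtürk and Muñoz: the facet characterization of the unlifted inequalities, corrected in one degenerate case, and the fact that they cut off every fractional extreme point of the linear relaxation.

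## 1. Introduction

In the lot-sizing problem, the demand for a product in each of $n$ periods is met from stock or from production. Production is limited by a capacity and requires a setup, and a plan of least cost is sought. The problem is $\mathcal{NP}$-hard (Florian et al. [6]).

Barany et al. [4] describe the convex hull of solutions without capacities. Leung et al. [9] and Pochet and Wolsey [14] treat constant capacities. For arbitrary capacities, Pochet [13], Miller et al. [11], and Loparic et al. [10] obtain inequalities from flow and knapsack relaxations. Atamtürk and Muñoz [2] introduce the bottleneck cover inequalities, which generalize the flow covers of Padberg et al. [12]. They prove that these inequalities cut off all fractional extreme points of the linear relaxation, they characterize the facets among them, and they lift them.

The lifting theorem [2, Theorem 3] is the most general of these results, and its proof is by far the longest. That proof establishes five structural properties of optimal solutions of the lifting problem and expresses the lifting function as a minimum over permutations. It then bounds this function from below and combines the bounds by induction and superadditivity. The approach builds on Gu et al. [7, 8]. We know of no other proof. Validity of the unlifted inequalities also follows from the submodular inequalities of Wolsey [15]. Atamtürk et al. [1] make those inequalities explicit on capacitated paths and study their facets, again without the lifted coefficients considered here.

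Our proof rests on a dichotomy. If many periods of the cover are closed, then every closed period but the first adds to the slack of the cover inequality, and this slack pays for the lifted terms. If few are closed, then a single constraint of the formulation pays for them. The required slack estimate also gives the necessary facet conditions for the unlifted inequality.

The inequalities, their coefficients, and the min–max relationship are due to [2]. Our slack estimate sharpens the validity argument of [2, Proposition 4]. Comparing a number of items with sorted partial sums goes back to Balas's lifting of knapsack covers [3]. What is new is the direct argument that replaces the analysis of the lifting problem. No result from the literature is used without proof.

Write $[i,k]=\{j\in\mathbb Z: i\le j\le k\}$, $v^+=\max\{v,0\}$, $y(R)=\sum_{i\in R}y_i$, and $y[1,k]=y([1,k])$. As in [2], periods are numbered backwards in time. Let $y_i$, $x_i$, and $a_i$ be the production, setup variable, and capacity of period $i$, and let $u_k$ be the total demand of periods $1,\dots,k$. With unrestricted initial stock and no final stock, the feasible plans form the set

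$$F=\{(x,y)\in\{0,1\}^n\times\mathbb R^n_+ :\ y[1,k]\le u_k,\ \ y_k\le a_kx_k\ \text{ for } k\in[1,n]\}.$$

Section 2 contains the proofs, and Theorems 1–3 are numbered as in [2]. The proof of Theorem 3 needs only Lemmas 1–3 and Proposition 1. Section 3 has closing comments.

## 2. Polyhedral analysis

**Assumptions.** *We put $u_0=0$ and use the following part of the standing assumptions of* [2]:

**(A1)** $0<a_i\le u_i$ *for all* $i\in[1,n]$;

**(A2)** $u_1\le u_2\le\dots\le u_n$.

For $T\subseteq[1,n]$, let $F_T=\{(x,y)\in F: x_i=y_i=0\text{ for } i\in T\}$. With $e_i$ the $i$th unit vector, $F$ contains $(0,0)$, $(e_i,0)$, and $(e_i,a_ie_i)$. Hence $conv(F)$ has dimension $2n$ and $conv(F_T)$ has dimension $2(n-|T|)$. An index $k\in[0,n]$ is *tight* for $y$ if $y[1,k]=u_k$. The index $0$ is always tight.

### 2.1. Greedy solutions

For $R\subseteq[1,n]$ and $k\in[0,n]$, let
$$\kappa_R(k)=u_k+a(R\cap[k+1,n]).$$
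The *greedy solution* for $R$ is defined for $i=1,\dots,n$ in turn by $y_i=\min\{a_i,\,u_i-y[1,i-1]\}$ if $i\in R$, and $y_i=0$ otherwise. By (A2), it is feasible whenever $x_i=1$ for all $i\in R$. The next lemma is the min–max relationship of [2], an instance of the greedy algorithm of Edmonds [5].

**Lemma 1.** *The greedy solution $y$ for $R$ satisfies*
$$y(R)=\min_{0\le k\le n}\kappa_R(k),\tag{1}$$
*and its last tight index attains the minimum.*

*Proof.* Feasibility gives $y(R)\le\kappa_R(k)$ for every $k$. If $k$ is the last tight index, then $y_i=a_i$ for all $i\in R$ with $i>k$, so $y(R)=\kappa_R(k)$. □

### 2.2. Bottleneck covers

**Definition 1.** *Let $S\subseteq[1,n]$ be nonempty and let $m=\max S$. For $k\in[0,n]$ and $j\in[1,n+1]$, define*
$$\eta_k=\kappa_S(k)-u_m,\qquad \lambda_j=\min_{0\le k<j}\eta_k,\qquad h_j=\max\{k<j:\eta_k=\lambda_j\}.$$
*We call $\lambda_j$ the* excess *at $j$. The set $S$ is a* bottleneck cover *if $\lambda_j>0$ for some $j\in S$.*

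The sequence $\lambda_j$ is nonincreasing and $h_j$ is nondecreasing. For $k\ge m$ we have $\eta_k=u_k-u_m\ge0$, and $\eta_m=0$. Since $\eta_k\ge\eta_{k-1}$ for $k\notin S$, the minimum defining $\lambda_j$ may be restricted to $S\cup\{0\}$. Thus the $\lambda_j$, $j\in S$, are the numbers used in [2], indexed by period instead of by position in $S$.

For $j\in S$, let $\rho_j=\min\{a_j,(a_j-\lambda_j)^+\}$, and consider
$$y(S)+\sum_{j\in S}\rho_j(1-x_j)\le u_m.\tag{2}$$
When $S$ is a bottleneck cover, this is its *bottleneck cover inequality*.

Let $C=\{j\in S:a_j>\lambda_j\}$, the set of indices with $\rho_j>0$. With the convention $\min\emptyset=n+1$, put $f=\min C$ and $h=h_f$. For a point $(x,y)\in F$, let $Z=\{j\in C:x_j=0\}$ be the set of *closed* periods. Let $Z^-$ be $Z$ without its smallest element, with $\emptyset^-=\emptyset$. The slack of (2) is
$$\sigma=u_m-y(S)-\rho(Z).$$

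**Example 1.** Let $u=(5,8,12,14)$, $a=(5,5,5,12)$, and $S=\{1,2,3\}$. Then $(\eta_0,\dots,\eta_4)=(3,3,1,0,2)$, $(\lambda_1,\lambda_2,\lambda_3)=(3,3,1)$, and $h=0$. Inequality (2) reads
$$y_1+y_2+y_3+2(1-x_1)+2(1-x_2)+4(1-x_3)\le12.\qquad\square$$

**Proposition 1.** *Every $(x,y)\in F$ satisfies*
$$\sigma\ \ge\ \sum_{i\in Z^-}(a_i-\rho_i)+y([1,h]\setminus S).\tag{3}$$
*In particular, (2) is valid for $F$.*

*Proof.* Let $j=\min Z$ and $k=h_j$. Since $j\ge f$, we have $k\ge h$. The vector $y$ vanishes on $Z\subseteq S\cap[k+1,n]$, so
$$y(S)+y([1,h]\setminus S)\le y[1,k]+y(S\cap[k+1,n])\le\kappa_S(k)-a(Z)=u_m+\lambda_j-a(Z).$$
Hence $\sigma\ge a(Z)-\rho(Z)-\lambda_j+y([1,h]\setminus S)$. If $Z\ne\emptyset$, then $\lambda_j\le a_j-\rho_j$. If $Z=\emptyset$, then $\lambda_j\le\eta_m=0$. In both cases (3) follows. □

For $j\in[1,n+1]$, let $y^j$ be the greedy solution for $S\setminus\{j\}$. Let $x^j$ be the 0–1 vector with $x^j_i=0$ exactly when $i=j$.

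**Lemma 2.** *If $\lambda_m\ge0$, then every $(x^j,y^j)$ satisfies (2) with equality, and no index larger than $h$ is tight for $y^f$.*

*Proof.* Here $\eta\ge0$ and $\eta_m=0$. If $j\notin S$, then (1) gives $y^j(S)=u_m$. If $j\in S$, then $\kappa_{S\setminus\{j\}}(k)-u_m$ equals $\eta_k-a_j$ for $k<j$ and $\eta_k$ for $k\ge j$. Its minima over these two ranges are $\lambda_j-a_j$ and $0$, so $y^j(S)=u_m-\rho_j$. This proves the first claim.

If $f\in C$, then $\lambda_f-a_f<0$, so the largest minimizer of $\kappa_{S\setminus\{f\}}$ is $h$. If $f=n+1$, the same holds by the definition of $h$. The second claim now follows from Lemma 1. □

Let $LF$ be the relaxation of $F$ in which $x\in[0,1]^n$.

**Theorem 1.** *Let $(x,y)$ be an extreme point of $LF$ with $0<x_j<1$. Then there is a bottleneck cover $S$ containing $j$, with $\lambda_m>0$ and $[1,h]\subseteq S$, such that*

1. *$y(S)=u_m$ and $y_j=a_jx_j=a_j-\lambda_j$;*
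2. *$(x,y)$ violates (2).*

*Proof.* At an extreme point, each $x_i$ equals $1$ or $y_i/a_i$. Hence $0<y_j=a_jx_j<a_j$. Whenever we perturb some $y_i$ below, $x_i$ stays at $1$ or follows $y_i/a_i$ accordingly.

Let $k$ be the last tight index before $j$, and let $m$ be the first tight index with $m\ge j$. The index $m$ exists, since otherwise $y_j$ could be perturbed in both directions. Every $i\in[k+1,m]\setminus\{j\}$ has $y_i\in\{0,a_i\}$, since otherwise production could be shifted between $i$ and $j$ in both directions. Also $y_m>0$, because either $m=j$ or $y[1,m-1]<u_{m-1}\le u_m$.

Take $S=[1,k]\cup\{i\in[k+1,m]:y_i>0\}$. Then $\max S=m$ and $y(S)=u_m$. Since $y$ vanishes on $[1,m]\setminus S$,
$$\eta_i=(u_i-y[1,i])+\sum_{\ell\in S,\ \ell>i}(a_\ell-y_\ell)\qquad\text{for } i<m.$$
For $i<j$ this is at least $a_j-y_j$, with equality at $i=k$ and strict inequality for $k<i<j$. For $j\le i<m$ it is positive. Therefore $\lambda_j=a_j-y_j$, $h_j=k$, and $\lambda_m>0$.

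It follows that $\rho_j=y_j>0$. So $f\le j$ and $h\le k$, which gives $[1,h]\subseteq S$. Finally, the left side of (2) is at least $u_m+y_j(1-x_j)>u_m$. □

Part 1 is the precise sense in which bottleneck covers define the fractional extreme points. The index $j$ itself need not be tight, although this is asserted in the proof in [2]. With the data of Example 1, the extreme point $x=(\tfrac35,1,0,0)$, $y=(3,5,0,0)$ shows this.

**Theorem 2.** *For a bottleneck cover $S$, inequality (2) defines a facet of $conv(F)$ if and only if $\lambda_m>0$ and $[1,h]\subseteq S$.*

*Proof.* (*Necessity*) If $\lambda_m\le0$, then $\rho_m=a_m$. Resetting $x_m=y_m=0$ preserves feasibility and lowers $\sigma$ by $a_mx_m-y_m\ge0$. So the face $\sigma=0$ lies in the hyperplane $y_m=a_mx_m$. If $i\in[1,h]\setminus S$, then by (3) the face lies in the hyperplane $y_i=0$. A bottleneck cover has $\eta_0>0$, so $a(S)>u_m\ge a_m$ and $|S|\ge2$. Thus neither hyperplane is that of (2), and the face is not a facet.

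(*Sufficiency*) Suppose that $p^\top x+q^\top y=p_0$ holds on the face. After subtracting a multiple of the equation of (2), we may assume $q_m=0$. We show that $p=q=0$.

For $\theta<1$ close to $1$, define $\bar y$ by its partial sums
$$\bar y[1,k]=\big(u_m-\theta\,a(S\cap[k+1,n])\big)^+,\qquad k\in[0,n].$$
At $\theta=1$ the expression in parentheses is $u_k-\eta_k$, and $\eta_k>0$ for $k<m$. So the right side is $0$ for $k=0$, less than $u_k$ for $0<k<m$, and $u_m$ for $k\ge m$. Moreover, $\bar y$ vanishes outside $S$, satisfies $0\le\bar y_i\le\theta a_i$, and has $\bar y_m>0$. Hence $(x^{n+1},\bar y)$ is on the face. It remains on the face when a small amount is moved from $\bar y_m$ to $\bar y_i$, for any $i\in S\setminus\{m\}$. Thus $q_i=0$ for all $i\in S$.

If $i\notin S$, then $i>h$. By Lemma 2, coordinate $y_i$ of $(x^f,y^f)$ can be raised slightly without leaving the face, so $q_i=0$. Now $q=0$, and Lemma 2 gives $p^\top x^j=p_0$ for all $j\in[1,n+1]$. Hence $p=0$. □

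In particular, the inequalities found in Theorem 1 define facets. The next proposition translates Theorem 2 into the longer list of conditions given in [2].

**Proposition 2.** *Suppose that $\lambda_m>0$ and $C\ne\emptyset$. Let $b$ be the smallest minimizer of $\eta$ on $[0,f-1]$, and let $t=|S\cap[1,h]|$. Then $[1,h]\subseteq S$ if and only if*

(i) *$[1,b]\subseteq S$;* (ii) *$u_b<u_{b+1}$; and* (iii) *no $k\in[1,n]\setminus S$ has $u_b\le u_k\le u_t$.*

*Proof.* Let $[1,h]\subseteq S$. Then (i) holds and $t=h$. For (ii) and (iii), it suffices to show that $u_k<u_{k+1}$ for every minimizer $k$ of $\eta$ on $[0,f-1]$. Suppose that $u_k=u_{k+1}$. If $k+1\notin S$, then $k+1$ is also a minimizer, contradicting $[1,h]\subseteq S$. If $k+1\in S$, then $\eta_{k+1}=\lambda_f-a_{k+1}$. This contradicts minimality when $k+1<f$, and it contradicts $\eta\ge0$ when $k+1=f$.

Conversely, (i) and (iii) give $u_k>u_t$ for all $k\in[1,n]\setminus S$. Hence $S\cap[1,h]=[1,t]$, and so $u_h-u_t=\eta_h-\eta_t\le0$. Therefore every $k\in[1,n]\setminus S$ exceeds $h$. □

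*Remark 1.* In the notation of [2, Theorem 2], $b$ is $s_{b_r}$, which equals $b_r$ under (i), and $t$ has the same meaning as there. That theorem also lists $C\ne\emptyset$ as necessary. This is correct only for facets other than the constraints $y[1,m]\le u_m$. For $a=u=(1,1)$ and $S=\{1,2\}$, the set $C$ is empty, yet (2) is the facet $y_1+y_2\le1$. Theorem 2 above includes this case. □

### 2.3. Lifted bottleneck covers

Assume now that $\lambda_m\ge0$ and $r=|C|\ge1$. Then $a_j=\rho_j+\lambda_j$ and $\lambda_j\ge0$ for $j\in C$. Sort the numbers $\rho_j$, $j\in C$, as $\alpha_1\ge\dots\ge\alpha_r$. Separately, sort the numbers $\lambda_j$, $j\in C$, as $\beta_1\le\dots\le\beta_r$. Put
$$A_k=\alpha_1+\dots+\alpha_k\quad(0\le k\le r),\qquad B_k=\beta_1+\dots+\beta_k\quad(0\le k<r),\qquad B_r=\infty.$$

For $\ell\in[1,n]\setminus S$, let $\delta_\ell=(u_\ell-u_m)^+$. Suppressing the dependence on $\ell$, let $\gamma_k=\delta_\ell+A_{k+1}+B_k$ for $0\le k<r$, and let $\gamma_r=\infty$. The set $H_\ell$ of lifting coefficients consists of $(0,0)$ and the pairs $(B_{k-1}-\mu\gamma_{k-1},\,\mu)$, $k\in[1,r]$, where
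$$\mu=\begin{cases}\beta_k/(\beta_k+\alpha_{k+1})&\text{if } k<r\text{ and }\gamma_k\le a_\ell,\\[2pt] \beta_k/(a_\ell-\gamma_{k-1})&\text{if } k<r\text{ and }\gamma_{k-1}+\beta_k<a_\ell<\gamma_k,\\[2pt] 1&\text{if }\gamma_{k-1}<a_\ell\le\gamma_{k-1}+\beta_k.\end{cases}$$
An index $k$ that meets none of these conditions contributes no pair. These are the sets $H_\ell$ of [2]. The index ranges there are written with $|S|$, but $\alpha_k$ and $\beta_k$ exist only for $k\le r$.

For $T\subseteq[1,n]\setminus S$ and $(\pi_\ell,\mu_\ell)\in H_\ell$, the *lifted inequality* is
$$y(S)+\sum_{j\in S}\rho_j(1-x_j)+\sum_{\ell\in T}(\pi_\ell x_\ell+\mu_\ell y_\ell)\le u_m.\tag{4}$$
Its validity depends only on the following property of the coefficients. Reading the coefficients as edges of a convex envelope follows [2, 8].

**Lemma 3.** *Let $(\pi,\mu)\in H_\ell$ and $0\le v\le a_\ell$. If $\pi+\mu v>0$, then for some $k\in[1,r]$,*
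$$\pi+\mu v\le\min\{v-\delta_\ell-A_k,\ B_k\}.\tag{5}$$

*Proof.* Let $\phi$ be $0$ on $[0,\gamma_0]$, and let it equal the right side of (5) between $\gamma_{k-1}$ and $\gamma_k$. It is concave on each of these pieces, and $\phi(\gamma_k)=B_k$ for $k<r$. Interpolate $\phi$ linearly at $0$, at the points $\gamma_k<a_\ell$, and at $a_\ell$. By concavity, the resulting polygon lies on or below $\phi$.

The first edge has slope $0$. The chord over the whole $k$th piece, $k<r$, has slope $\beta_k/(\beta_k+\alpha_{k+1})\in[0,1)$, which is nondecreasing in $k$. Stopping the last chord early at $a_\ell$ can only raise its slope, and on the $r$th piece the slope is $1$. So the polygon is convex.

By the definition of $H_\ell$, the line $\pi+\mu v$ contains an edge of this polygon. Hence $\pi+\mu v\le\phi(v)$ on $[0,a_\ell]$, which proves the claim. □

**Theorem 3.** *Let $S\subseteq[1,n]$ satisfy $\lambda_m\ge0$ and $C\neq\emptyset$. Let $T\subseteq[1,n]\setminus S$, and let $(\pi_\ell,\mu_\ell)\in H_\ell$ for $\ell\in T$. Then (4) is valid for $F$. It defines a facet of $conv(F)$ if, in addition, (2) defines a facet of $conv(F_T)$, $T\subseteq[m+1,n]$, and $a_\ell\le\delta_\ell+\alpha_1+\beta_1$ for all $\ell\in T$.*

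*Proof.* (*Validity*) Fix $(x,y)\in F$. Put $\tau_\ell=\pi_\ell x_\ell+\mu_\ell y_\ell$ and $P=\{\ell\in T:\tau_\ell>0\}$. It suffices to show that $\sigma\ge\tau(P)$. By Proposition 1 we may assume $P\ne\emptyset$. Each $\ell\in P$ has $x_\ell=1$, so Lemma 3 provides $k_\ell\in[1,r]$ with
$$\tau_\ell\le B_{k_\ell}\qquad\text{and}\qquad\tau_\ell\le y_\ell-\delta_\ell-A_{k_\ell}.$$
Let $K=\sum_{\ell\in P}k_\ell$.

Suppose that $|Z|>K$. Then every $k_\ell<r$, and $Z^-$ contains disjoint subsets of sizes $k_\ell$, $\ell\in P$. By (3),
$$\sigma\ge\lambda(Z^-)\ge\sum_{\ell\in P}B_{k_\ell}\ge\tau(P).$$

Suppose that $|Z|\le K$. Then $Z$ splits into subsets of sizes at most $k_\ell$, $\ell\in P$, so $\rho(Z)\le\sum_{\ell\in P}A_{k_\ell}$. The constraint of $F$ with index $\max(S\cup P)$ gives $y(S)+y(P)\le u_m+\delta_{\max P}\le u_m+\delta(P)$. Therefore
$$\sigma=u_m-y(S)-\rho(Z)\ge\sum_{\ell\in P}(y_\ell-\delta_\ell-A_{k_\ell})\ge\tau(P).$$

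(*Facet*) The face of (4) contains $2(n-|T|)$ affinely independent points of $F_T$. For each $\ell\in T$ we find two more points on the face. Both have $x_\ell=1$, they differ in $y_\ell$, and their other coordinates indexed by $T$ are zero. Altogether this gives $2n$ affinely independent points.

Choose $j\in C$ with $\rho_j=\alpha_1$. By Lemma 2, $y^j(S)=u_m-\alpha_1$, which equals $u_\ell-\gamma_0$ because $\ell>m$. Given $v\in[0,a_\ell]$, scale $y^j$ down so that its total drops by $(v-\gamma_0)^+$. This is possible since $v\le u_\ell$. Then set $y_\ell=v$, and set $x_i=1$ exactly for $i\in(S\setminus\{j\})\cup\{\ell\}$. The total production is at most $u_\ell$, so the point is in $F$, and it has $\sigma=(v-\gamma_0)^+$.

Since $a_\ell\le\gamma_0+\beta_1$, the pair $(\pi_\ell,\mu_\ell)$ is either $(0,0)$ or, when $a_\ell>\gamma_0$, possibly $(-\gamma_0,1)$. In the first case, the point is on the face for all $v\in[0,\min\{a_\ell,\gamma_0\}]$. In the second case, it is on the face for all $v\in[\gamma_0,a_\ell]$. Each of these intervals has positive length. □

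*Remark 2.* Theorem 3 contains [2, Theorem 3]. The lifting in [2] starts from a bottleneck cover inequality that defines a facet of $conv(F_T)$, and it needs $C\ne\emptyset$ for $\alpha_1$ and $\beta_1$ to exist. The necessity argument of Theorem 2 applies equally to $F_T$ and shows that such a cover has $\lambda_m>0$. The coefficients $\rho_j$ then equal the coefficients $(a_j-\lambda_j)^+$ used there.

Some restriction on $S$ is needed for that form of the inequality. For $a=(1,1,1)$, $u=(1,2,3)$, and $S=\{2,3\}$, the coefficients $(a_j-\lambda_j)^+$ equal $2$ and would cut off the origin. □

**Example 1 (cont.).** For $T=\{4\}$ we have $\alpha=(4,2,2)$, $\beta=(1,3,3)$, $\delta_4=2$, and $(\gamma_0,\gamma_1,\gamma_2)=(6,9,14)$. Hence $H_4=\{(0,0),(-2,\tfrac13),(-8,1)\}$. Either $\tfrac13y_4-2x_4$ or $y_4-8x_4$ may therefore be added to the left side of the inequality. □

## 3. Conclusions

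Under (A1) and (A2), the three theorems on bottleneck covers follow from greedy solutions, the slack estimate (3), and elementary perturbations. For the lifting theorem, comparing $|Z|$ with $K$ replaces the structural analysis of the lifting problem, the minimum over permutations, and the induction on the lifted set. The separation algorithm and the computations of [2] are not revisited here.

The validity proof uses little about lot-sizing beyond (3) and one aggregate constraint. It would be interesting to know whether a similar count gives simultaneous liftings of the path cover inequalities of [1].
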